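\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eapp}{\epsilon_{\rm app}}
\newcommand{\eact}{\hat\epsilon}
\newcommand{\Adv}{\mathrm{Adv}}

\title{A Short Analysis of Asynchronous Advantage Actor-critic:\\ Convergence and Linear Speedup by Shifting the Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
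In the asynchronous advantage actor-critic (A3C) algorithm, $N$ workers update a shared policy and a shared critic without waiting for one another. Shen, Zhang, Hong and Chen proved finite-time bounds for A3C, with linear speedup under i.i.d.\ sampling and a weaker rate under Markovian sampling. This paper gives one short proof for both settings. We add to each iterate a sum of solutions of the Poisson equation, one term per worker. The shifted iterates move in the right mean direction up to a small bias, so a single one-step inequality handles the critic and another handles the actor. No mixing window or auxiliary Markov chain is needed. The proof also gives a per-worker sample complexity of $\cO(\epsilon^{-2.5}/N)$ under Markovian sampling, the linear speedup that the earlier work left open.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) consumes many simulated transitions, and a natural way to obtain them faster is to run several simulators at once. A3C \citep{Mnih} does this for the actor-critic (AC) method \citep{Konda}. Each worker reads the shared parameters, samples from its own simulator, and writes back a policy gradient step and a temporal difference (TD) step. By the time of the write, other workers have changed the parameters.

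Shen, Zhang, Hong and Chen \citep{Shen} gave the first finite-time analysis of this scheme. They measure the gain from parallelism by dividing the sample complexity bound for one worker by the average per-worker bound for $N$ workers. The speedup is \emph{linear} if this ratio is $\Theta(N)$. Their main result is convergence with linear speedup under i.i.d.\ sampling. For Markovian sampling they use a much longer argument, and lose a factor of the maximal delay and a logarithm.

We address two questions. \textbf{Q1)} Is there one short argument that gives all of these bounds? \textbf{Q2)} Does the linear speedup persist under Markovian sampling? The answer to both is yes.

\subsection{Related works}

\textbf{Analysis of AC algorithms.}
Finite-time bounds for two-timescale AC with one worker appear in \citep{Wu,Hong}. We keep their outer structure, which is also that of \citep{Shen}: a tracking inequality for the critic and an ascent inequality for the actor. In \citep{Wu,Shen}, Markovian noise is treated by going back one mixing time and comparing the trajectory with a chain whose policy is frozen, a device from \citep{Zou}. Single-timescale AC admits the better complexity $\widetilde{\cO}(\epsilon^{-2})$ \citep{ChenZhao}. Our subject is the algorithm and step sizes of \citep{Shen}, and we know of no other proof of their theorems.

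\textbf{Asynchronous RL and optimization.}
Mitra \citep{Mitra} simplified the analysis of TD learning. Delayed stochastic approximation is studied in \citep{Adibi}, and \citep{DalFabbro} proves a linear speedup for asynchronous multi-agent TD learning with Markovian samples. In these works the sampling chain does not depend on the iterates, and the proofs still go back one mixing time. For asynchronous SGD it is customary to analyze a nearby virtual sequence in place of the iterates \citep{Mania,Mishchenko}.

\textbf{The Poisson equation.}
This is a classical tool for Markovian noise \citep{BMP}. It was applied to AC in \citep{Konda}, and to finite-time bounds in, for example, \citep{Karimi,Haque,Chandak}. Absorbing its solution into the iterate is also an existing idea; see the perturbed state method in \citep{KushnerYin} and the auxiliary iterates of \citep{Liang,LiLiangZhang}. Recently, \citep{Singh} combined the Poisson equation with blockwise comparisons and the Skorokhod map to obtain concentration bounds for projected two-timescale recursions driven by one chain.

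\subsection{This work}

\textbf{Our contributions.}

\textbf{c1)} We reprove the convergence theorems of \citep{Shen}. Its four local theorems have separate proofs, supported by five lemmas and two propositions, and they quote the smoothness of the objective and a perturbation bound for stationary distributions. Here they follow from three short lemmas and two one-step inequalities. The only result quoted for them is the policy gradient formula. We also correct the treatment of the approximation error; see Section~\ref{sec:compare}.

\textbf{c2)} After $K$ updates with delays at most $K_0$, our bound for the actor is $\cO(K^{-2/5}+K_0^2K^{-4/5})$ plus the approximation error, under either sampling scheme. This settles the question of Markovian linear speedup raised in the conclusions of \citep{Shen}.

\medskip\noindent\textbf{Technical ideas.}
We add two observations to the known tools above.

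\emph{One corrector for all workers.} Let $u$ solve the Poisson equation, and sum $u$ over the current states of all workers. An update advances only one of these states, and the resulting change in the sum cancels the Markovian bias of that update. It does not matter which worker moves or how far its chain has mixed. The iterate is displaced by $\cO(N)$ step sizes, and this displacement enters the final bound only through its square.

\emph{The projection has room to spare.} Projecting the true critic iterate could push the shifted one away from its target. However, the radius used in \citep{Shen} keeps every target at a fixed distance from the boundary whenever the discount factor is positive. One inner product then controls the projection.

\section{Preliminaries}

\subsection{Markov decision process and policy gradient}

Consider a measurable state space $\cS$, a finite action set $\cA$, a transition kernel $\cP$, rewards with $|r(s,a,s')|\le r_{\max}$, a discount factor $\gamma\in[0,1)$ and an initial law $\eta$. A policy $\pi$ has value function, visitation measure and return
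\[
V_\pi(s)=\E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t,s_{t+1})\,\Big|\,s_0=s\Big],\qquad
d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\eta P_\pi^t,\qquad
J(\pi)=(1-\gamma)\E_\eta V_\pi,
\]
where $P_\pi(s,\cdot)=\sum_a\pi(a|s)\cP(\cdot|s,a)$. We use positive differentiable policies $\pi_\theta$, $\theta\in\R^d$, and write $V_\theta,d_\theta,P_\theta,J(\theta)$. Let $\mu_\theta$ be the stationary law of $P_\theta$. Since
\begin{equation}\label{eq:flow}
d_\theta=\gamma\,d_\theta P_\theta+(1-\gamma)\eta,
\end{equation}
the law $d_\theta$ is stationary for the restart kernel $\hat P_\theta=\gamma P_\theta+(1-\gamma)\eta$.

A \emph{transition from $s$} is a triple $x=(s,a,s')$ with $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\cP(\cdot|s,a)$. We write $\E_{s,\theta}$ for its expectation, and $\E_{\nu,\theta}$ if also $s\sim\nu$. Put $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. The policy gradient formula \citep{Sutton} states that
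\begin{equation}\label{eq:pg}
\nabla J(\theta)=\E_{d_\theta,\theta}\big[(r(x)+\gamma V_\theta(s')-V_\theta(s))\,\psi_\theta(s,a)\big].
\end{equation}
Given $\lambda\ge0$, a prior state law $\eta_p$ and a prior policy $\pi_p$, the objective is
\[
J_\lambda(\theta)=J(\theta)+\lambda R(\theta),\qquad
R(\theta)=-\E_{s\sim\eta_p}D_{KL}\big(\pi_p(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big),
\]
with $R$ finite. Thus $J_\lambda\le r_{\max}$ and $\nabla R(\theta)=\E\,\psi_\theta(x^p)$ for a state-action pair $x^p\sim\eta_p\otimes\pi_p$.

\subsection{Actor-critic with value function approximation}

The critic estimates $V_\theta(s)$ by $\phi(s)^\top\omega$, with features $\phi(s)\in\R^{d'}$. For $z=(\theta,\omega)$, the TD error and the critic and actor directions are
\begin{gather*}
\hat\delta(x,\omega)=r(x)+\gamma\phi(s')^\top\omega-\phi(s)^\top\omega,\\
g(x,z)=\hat\delta(x,\omega)\phi(s),\qquad
v(x,x^p,z)=\hat\delta(x,\omega)\psi_\theta(s,a)+\lambda\psi_\theta(x^p).
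\end{gather*}
Their stationary means, with $x^p$ also averaged out, are
\[
\bar g(z)=\E_{\mu_\theta,\theta}\,g=A_\theta\omega+b_\theta,\qquad \bar v(z)=\E_{d_\theta,\theta}\,v,
\]
where $A_\theta=\E_{\mu_\theta,\theta}[\phi(s)(\gamma\phi(s')-\phi(s))^\top]$ and $b_\theta=\E_{\mu_\theta,\theta}[r(x)\phi(s)]$. Vector norms are Euclidean.

\begin{Assumption}\label{as:A}
We have $\|\phi(s)\|\le1$ for all $s$, and there is $\sigma>0$ with $w^\top A_\theta w\le-\sigma\|w\|^2$ for all $\theta$ and $w$.
\end{Assumption}

The target of the critic is $\omega^*_\theta=-A_\theta^{-1}b_\theta$, so that $\bar g(z)=A_\theta(\omega-\omega^*_\theta)$. As in \citep{Shen}, $\Pi$ is the projection onto the ball
\[
B=\{\omega:\|\omega\|\le R_\omega\},\qquad R_\omega=r_{\max}\,\sigma^{-1/2}(1-\gamma)^{-3/2}.
\]

\section{A3C Implementation}\label{sec:alg}

\textbf{Algorithm flow.}
The shared memory starts at $z_0\in\R^d\times B$ and holds $z_k=(\theta_k,\omega_k)$ after $k$ writes. A worker repeatedly reads the memory, draws a prior pair $x^p$, and uses the policy it read to draw a critic transition $x$ and an actor transition $\hat x$. There are two sampling schemes.
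\begin{itemize}
\item \emph{I.i.d.\ sampling.} The transitions $x$ and $\hat x$ start from fresh states with laws $\mu_\theta$ and $d_\theta$.
\item \emph{Markovian sampling.} The worker keeps a critic state and an actor state, both initially drawn from $\eta$, and the transitions start there. The critic state moves to the endpoint of $x$. The actor state moves to the endpoint of $\hat x$ with probability $\gamma$, and is otherwise redrawn from $\eta$. The two states thus move by $P_\theta$ and $\hat P_\theta$.
\end{itemize}
Update $k$ is made by a worker $n_k$ that read $z_{k-\tau_k}$ and drew $x_k,\hat x_k,x_k^p$. It sets
\begin{equation}\label{eq:update}
\begin{aligned}
\omega_{k+1}&=\Pi(\omega_k+\beta g_k), & g_k&=g(x_k,z_{k-\tau_k}),\\
\theta_{k+1}&=\theta_k+\alpha v_k, & v_k&=v(\hat x_k,x^p_k,z_{k-\tau_k}).
\end{aligned}
\end{equation}

\noindent\textbf{Conventions on samples.}
Let $\cF_k$ be generated by the initial states, all draws belonging to updates $0,\dots,k-1$, and $(n_j,\tau_j)_{j\le k}$. Write $\E_k=\E[\,\cdot\,|\cF_k]$. Given $\cF_k$, the draws for update $k$ have the laws described above, with policy $\pi_{\theta_{k-\tau_k}}$. In other words, the schedule does not inspect pending samples. This convention is implicit in the proofs of \citep{Shen}, and it holds for every schedule that is deterministic or independent of the simulators.

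\section{Convergence Analysis of A3C}

The remaining assumptions are also taken from \citep{Shen}.

\begin{Assumption}\label{as:delay}
There is $K_0\ge1$ with $\tau_k\le K_0$ for all $k$. Under Markovian sampling, the number of contributing workers satisfies $N\le K_0+1$.
\end{Assumption}

The second sentence makes explicit how bounded delay is understood in \citep{Shen}. The proof of Lemma~4 there takes it to mean that the $K_0+1$ updates preceding any update include one by the same worker. Every contributing worker then appears among the first $K_0+1$ updates. This is automatic if the workers start together and read again right after writing.

\begin{Assumption}\label{as:policy}
For all $\theta,\theta',s,a$, we have $\|\psi_\theta(s,a)\|\le C_\psi$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le L_\psi\|\theta-\theta'\|$.
\end{Assumption}

\begin{Assumption}\label{as:mix}
The kernels $P_\theta$ and $\hat P_\theta$ are irreducible and aperiodic. There are $\kappa>0$ and $\rho\in(0,1)$ such that, for all $\theta,s,t$,
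\[
d_{TV}\big(P_\theta^t(s,\cdot),\mu_\theta\big)\le\kappa\rho^t,\qquad
d_{TV}\big(\hat P_\theta^t(s,\cdot),d_\theta\big)\le\kappa\rho^t.
\]
\end{Assumption}

The letter $C$ denotes a constant that may change from line to line. It depends only on $r_{\max},\gamma,\sigma,C_\psi,L_\psi,\kappa,\rho,R(\theta_0)$ and an upper bound for $\lambda$. In particular, it does not depend on $K$, $N$ or $K_0$. Throughout,
\[
\alpha=K^{-3/5},\qquad\beta=K^{-2/5},\qquad
\Delta=\beta+K_0^2\beta^2=K^{-2/5}+K_0^2K^{-4/5}.
\]
The approximation error seen by the actor is
\[
\eact=\sup_\theta\,\E_{s\sim d_\theta}\big|V_\theta(s)-\phi(s)^\top\omega^*_\theta\big|.
\]

\begin{Theorem}[Critic convergence]\label{thm:critic}
Under Assumptions~\ref{as:A}--\ref{as:mix} and either sampling scheme,
\[
\frac1K\sum_{k=1}^K\E\|\omega_k-\omega^*_{\theta_k}\|^2\le C(\Delta+\Gamma).
\]
Here $\Gamma=0$, except under Markovian sampling with $\gamma=0$, where $\Gamma=K_0K^{-2/5}$.
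\end{Theorem}

\begin{Theorem}[Actor convergence]\label{thm:actor}
Under Assumptions~\ref{as:A}--\ref{as:mix} and either sampling scheme, for every $\gamma\in[0,1)$,
\[
\frac1K\sum_{k=1}^K\E\|\nabla J_\lambda(\theta_k)\|^2\le C\Big(\frac1{K^{2/5}}+\frac{K_0^2}{K^{4/5}}+\eact^{\,2}\Big).
\]
\end{Theorem}

If $K_0=\cO(K^{1/5})$, then $\Delta=\cO(K^{-2/5})$. Each update uses a constant number of samples, so we obtain the following.

\begin{Corollary}[Linear speedup]\label{cor:speedup}
Let $K_0=\Theta(N)$ and $N=\cO(\epsilon^{-1/2})$. Under either sampling scheme, $K=\cO(\epsilon^{-2.5})$ updates make the bound in Theorem~\ref{thm:actor} at most $\epsilon+C\eact^{\,2}$. The average sample complexity per worker is $\cO(\epsilon^{-2.5}/N)$.
\end{Corollary}

\subsection{Recovering the earlier bounds}\label{sec:compare}

In \citep{Shen}, the rates in Theorems 1--2 (i.i.d.) and Theorems 3--4 (Markovian) are of order
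\[
\frac1{K^{2/5}}+\frac{K_0}{K^{3/5}}+\frac{K_0^2}{K^{4/5}}
\qquad\text{and}\qquad
\frac{K_0\log K}{K^{2/5}}+\frac{K_0^2\log^2K}{K^{3/5}},
\]
respectively. The first is at least $\Delta$, and the second is at least $(\Delta+\Gamma)/2$ for $K\ge3$. The actor bounds there have an additional term $\cO(\eapp)$, where
\[
\eapp=\sup_\theta\big(\E_{s\sim\mu_\theta}|V_\theta(s)-\phi(s)^\top\omega^*_\theta|^2\big)^{1/2}
\]
and the hidden constant does not depend on $K$, $N$ or $K_0$. This error is measured under $\mu_\theta$, whereas the actor samples from $d_\theta$. The proofs in \citep{Shen} pass from one law to the other without comment, for instance when bounding $I_2^{(2)}$ in the proof of Theorem~2. The next statement supplies this step and shows its limits.

\begin{Proposition}\label{prop:app}
Let Assumptions~\ref{as:A}, \ref{as:policy} and \ref{as:mix} hold.
\begin{enumerate}
\item[(a)] Suppose $d_\theta\ll\mu_\theta$ for all $\theta$, as irreducibility guarantees when $\cS$ is finite or countable. Then $\eact^{\,2}\le C'\eapp$, with $C'$ depending only on the MDP, the policy class and the features. If $\chi=\sup_\theta\E_{\mu_\theta}[(\mathrm{d}d_\theta/\mathrm{d}\mu_\theta)^2]$ is finite, then $\eact^{\,2}\le\chi\,\eapp^2$.
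\item[(b)] Theorem~\ref{thm:actor} becomes false if $\eact^{\,2}$ is replaced by $\eapp$ while $C$ depends only on the constants listed above. If irreducibility and absolute continuity are dropped, it can fail with $\eapp$ for every constant.
\end{enumerate}
\end{Proposition}

By (a), Theorems~\ref{thm:critic} and~\ref{thm:actor} imply Theorems 1--4 of \citep{Shen} in their stated form. On an uncountable state space, irreducibility must be read as including $d_\theta\ll\mu_\theta$ for this purpose. By (b), no proof can avoid a dependence on the mismatch between the two laws.

\subsection{Global convergence under structured problem}

Now let $\cS$ be finite, let $\eta$ have full support, and take uniform priors and the softmax policy $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. Let $\pi^*$ be an optimal policy, $J^*=J(\pi^*)$, and $\epsilon_\lambda=\frac{2\lambda}{1-\gamma}\|d_{\pi^*}/\eta\|_\infty$.

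\begin{Theorem}\label{thm:global}
In this setting, let $\lambda>0$ and let Assumptions~\ref{as:A}, \ref{as:delay} and \ref{as:mix} hold. Suppose every $V_\theta$ lies in the span of the features. Then, under either sampling scheme,
\[
J^*-\frac1K\sum_{k=1}^K\E J(\theta_k)\le\epsilon_\lambda+C|\cS|^2|\cA|^2\lambda^{-2}\Delta.
\]
\end{Theorem}

For $K_0=\cO(K^{1/5})$ this gives Theorem~5 of \citep{Shen}, without the factor $K_0$ and the logarithms in its Markovian part.

\section{Conclusions}

After a shift by a sum of Poisson solutions, A3C can be analyzed like a stochastic gradient method with a small bias. This gives one proof for both sampling schemes and extends the linear speedup to Markovian samples. We have kept the projected linear critic and the two-timescale step sizes, and we do not claim that the exponent $2.5$ or the range $N=\cO(K^{1/5})$ is optimal.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

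\section{Preliminary Lemmas}

In the proofs, $\cO(y)$ denotes a scalar or vector of norm at most $Cy$, with $C$ deterministic. Call a function of $z\in\R^d\times B$ and possibly other variables \emph{regular} if it is bounded by $C$ and $C$-Lipschitz in $z$, uniformly in the other variables. Sums and products of regular functions are regular, so $g$ and $v$ are regular.

From $\nabla\pi_\theta=\pi_\theta\psi_\theta$ and $\sum_a\pi_\theta(a|s)=1$ we get
\begin{equation}\label{eq:score}
\sum_a\pi_\theta(a|s)\psi_\theta(s,a)=0,\qquad
\sum_a|\pi_\theta(a|s)-\pi_{\theta'}(a|s)|\le C_\psi\|\theta-\theta'\|.
\end{equation}
By the inequality, $\E_{s,\theta}$ maps regular functions of $(z,x)$ to regular functions of $(z,s)$.

\subsection{Geometric mixing and the Poisson equation}

The following standard fact (cf.\ \citep{BMP}) is our only use of mixing.

\begin{Lemma}\label{lem:poisson}
Let $(Q_\theta,\nu_\theta)$ be $(P_\theta,\mu_\theta)$ or $(\hat P_\theta,d_\theta)$, and let $f_z(s)$ be regular. Then $\bar f(z)=\nu_\theta f_z$ is regular, and there is a regular $u_z(s)$ with
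\begin{equation}\label{eq:poisson}
f_z+Q_\theta u_z-u_z=\bar f(z).
\end{equation}
In particular, $\bar g$ and $\bar v$ are regular.
\end{Lemma}

\begin{proof}
Fix a state $s^\circ$. For bounded $h$ put $T_\theta h=\sum_{t\ge0}\big(Q_\theta^th-Q_\theta^th(s^\circ)\big)$. Assumption~\ref{as:mix} gives $\|T_\theta h\|_\infty\le\frac{4\kappa}{1-\rho}\|h\|_\infty$. The operator $T_\theta$ annihilates constants, and telescoping gives
\[
(I-Q_\theta)T_\theta h=h-\nu_\theta h,\qquad T_\theta(I-Q_\theta)h=h-h(s^\circ).
\]
So $u_z=T_\theta f_z$ is bounded, vanishes at $s^\circ$ and solves \eqref{eq:poisson}. Subtracting \eqref{eq:poisson} at $z$ and $z'$ gives
\[
(I-Q_\theta)(u_z-u_{z'})+\bar f(z)-\bar f(z')=f_z-f_{z'}+(Q_\theta-Q_{\theta'})u_{z'}=:h,
\]
and $\|h\|_\infty\le C\|z-z'\|$ by \eqref{eq:score}. Applying $\nu_\theta$ yields $\bar f(z)-\bar f(z')=\nu_\theta h$. Applying $T_\theta$ yields $u_z-u_{z'}=T_\theta h$.
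\end{proof}

\subsection{Lipschitz continuity of actor and critic}

\begin{Lemma}\label{lem:reg}
The following hold.
\begin{enumerate}
\item[(a)] $\omega^*_\theta$ is regular, and $\|\omega^*_\theta\|\le(1-\gamma)R_\omega$.
\item[(b)] $\nabla J_\lambda$ is regular.
\item[(c)] $\|\bar v(z)-\nabla J_\lambda(\theta)\|\le C_\psi\big(\gamma\|\omega-\omega^*_\theta\|+\eact\big)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The norm bound is the usual TD estimate \citep{TVR,Bhandari}. Let $w=\omega^*_\theta$ and $q=(\E_{\mu_\theta}(\phi^\top w)^2)^{1/2}$. Under $\E_{\mu_\theta,\theta}$ both $s$ and $s'$ have law $\mu_\theta$, so Cauchy--Schwarz gives
\[
(1-\gamma)q^2\le-w^\top A_\theta w=w^\top b_\theta\le r_{\max}q.
\]
Hence $\sigma\|w\|^2\le r_{\max}q\le r_{\max}^2/(1-\gamma)=\sigma(1-\gamma)^2R_\omega^2$. Next, Assumption~\ref{as:A} and the regularity of $\bar g$ give
\[
\sigma\|\omega^*_{\theta'}-\omega^*_\theta\|\le\|A_\theta(\omega^*_{\theta'}-\omega^*_\theta)\|
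=\|\bar g(\theta,\omega^*_{\theta'})-\bar g(\theta',\omega^*_{\theta'})\|\le C\|\theta-\theta'\|.
\]

(b) We have $|V_\theta|\le r_{\max}/(1-\gamma)$. The Bellman equation $V_\theta(s)=\E_{s,\theta}[r(x)+\gamma V_\theta(s')]$ and \eqref{eq:score} give
\[
\|V_\theta-V_{\theta'}\|_\infty\le\gamma\|V_\theta-V_{\theta'}\|_\infty+C\|\theta-\theta'\|.
\]
So $V_\theta$ is regular, and so is the integrand in \eqref{eq:pg}. By Lemma~\ref{lem:poisson}, $\nabla J$ is regular. By Assumption~\ref{as:policy}, $\nabla R$ is regular.

(c) Put $D=\phi^\top\omega-V_\theta$. By \eqref{eq:pg} and the identity in \eqref{eq:score},
\[
\bar v(z)-\nabla J_\lambda(\theta)=\E_{d_\theta,\theta}\big[(\gamma D(s')-D(s))\psi_\theta(s,a)\big]
=\gamma\,\E_{d_\theta,\theta}\big[D(s')\psi_\theta(s,a)\big].
\]
Now use $|D|\le\|\omega-\omega^*_\theta\|+|\phi^\top\omega^*_\theta-V_\theta|$ and the inequality $\gamma\,d_\theta P_\theta\le d_\theta$ from \eqref{eq:flow}.
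\end{proof}

\subsection{The corrector}

The left sides in Theorems~\ref{thm:critic} and~\ref{thm:actor} are at most $C$ by Lemma~\ref{lem:reg}, so both theorems are trivial if $K_0\beta>1$. For their proofs we therefore assume $K_0\beta\le1$. The next lemma contains everything we need about delays and sampling.

\begin{Lemma}\label{lem:shift}
There are $\cF_k$-measurable vectors $U_k,\hat U_k=\cO(K_0)$, equal to zero under i.i.d.\ sampling, such that
\[
G_k=g_k+U_{k+1}-U_k\qquad\text{and}\qquad H_k=v_k+\hat U_{k+1}-\hat U_k
\]
are $\cO(1)$ and satisfy
\[
\E_kG_k=\bar g(z_k)+\cO(K_0\beta),\qquad \E_kH_k=\bar v(z_k)+\cO(K_0\beta).
\]
\end{Lemma}

\begin{proof}
Let $z=(\theta,\omega)$ denote $z_{k-\tau_k}$. The directions are bounded, $\Pi$ is nonexpansive and $\alpha\le\beta$, so each update moves the parameters by $\cO(\beta)$. Hence both $z_k$ and $z_{k+1}$ equal $z+\cO(K_0\beta)$. Under i.i.d.\ sampling, $\E_kg_k=\bar g(z)$ and $\E_kv_k=\bar v(z)$, and the claim follows because $\bar g$ and $\bar v$ are regular.

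Under Markovian sampling, let $u$ be given by Lemma~\ref{lem:poisson} for $P_\theta$ and $f_z(s)=\E_{s,\theta}\,g(x,z)$. Let $s_k^n$ be the critic state of worker $n$ after those of its transitions that belong to updates $0,\dots,k-1$. Define
\[
U_k=\sum_{n=1}^Nu_{z_k}(s^n_k).
\]
This is $\cO(K_0)$ since $N\le2K_0$. Update $k$ changes only the state of worker $n_k$, say from $s$ to $s^+$, and $s^+\sim P_\theta(s,\cdot)$ given $\cF_k$. Each of the other summands changes by $\cO(\beta)$ because $u$ is regular. Therefore
\[
G_k=g_k+u_z(s^+)-u_z(s)+\cO(K_0\beta).
\]
This is $\cO(1)$, and by \eqref{eq:poisson},
\[
\E_kG_k=(f_z+P_\theta u_z-u_z)(s)+\cO(K_0\beta)=\bar g(z)+\cO(K_0\beta)=\bar g(z_k)+\cO(K_0\beta).
\]
The same argument with the actor states, the kernel $\hat P_\theta$ and $f_z(s)=\E_{s,\theta}\,v(x,x^p,z)$, averaged also over $x^p$, gives $\hat U_k$.
\end{proof}

\section{Proof of Main Theorems}

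\subsection{Proof of Theorem~\ref{thm:critic}}

\begin{proof}
Write $\omega_k^*=\omega^*_{\theta_k}$. Define the shifted error and the projection residual by
\[
e_k=\omega_k+\beta U_k-\omega^*_k,\qquad p_k=\omega_k+\beta g_k-\omega_{k+1}.
\]
Then
\[
e_{k+1}+p_k=e_k+\beta W_k,\qquad W_k=G_k-(\omega^*_{k+1}-\omega^*_k)/\beta.
\]
By Lemma~\ref{lem:reg}(a), the last term is $\cO(\alpha/\beta)=\cO(\sqrt\beta)$. Also $\bar g(z_k)=A_{\theta_k}(e_k-\beta U_k)$ and $\|A_{\theta_k}\|\le2$. So Lemma~\ref{lem:shift} gives $W_k=\cO(1)$ and $\E_kW_k=A_{\theta_k}e_k+\cO(\sqrt\Delta)$. Expanding the square, and using Assumption~\ref{as:A} and Young's inequality,
\begin{equation}\label{eq:critic-step}
\begin{aligned}
\E_k\|e_{k+1}+p_k\|^2&\le(1-2\sigma\beta)\|e_k\|^2+C\beta\sqrt\Delta\,\|e_k\|+C\beta^2\\
&\le(1-\sigma\beta)\|e_k\|^2+C\beta\Delta.
\end{aligned}
\end{equation}

It remains to remove $p_k$. Since $\Pi$ projects onto a ball containing $\omega_k$, we have $\|p_k\|\le\beta\|g_k\|\le C\beta$ and $\langle\omega_{k+1},p_k\rangle=R_\omega\|p_k\|$. Together with $\|\omega^*_{k+1}\|\le(1-\gamma)R_\omega$, this gives
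\begin{equation}\label{eq:proj}
\|e_{k+1}\|^2-\|e_{k+1}+p_k\|^2\le-2\langle e_{k+1},p_k\rangle
\le2\big(\beta\|U_{k+1}\|-\gamma R_\omega\big)\|p_k\|\le C\beta(\Delta+\Gamma).
\end{equation}
To check the last step, consider the bracket. Under i.i.d.\ sampling it is at most $0$. If $\gamma>0$, it is at most $\beta^2\|U_{k+1}\|^2/(4\gamma R_\omega)\le C\Delta$, since $y-m\le y^2/(4m)$ for $m>0$. In the remaining case it is at most $CK_0\beta=C\Gamma$.

Add \eqref{eq:critic-step} and \eqref{eq:proj}, take expectations and sum over $k=0,\dots,K$. Since $e_0=\cO(1)$,
\[
\frac1K\sum_{k=0}^K\E\|e_k\|^2\le\frac{C}{\beta K}+C(\Delta+\Gamma).
\]
Finally, $1/(\beta K)=\alpha\le\Delta$ and $\|\omega_k-\omega^*_k\|^2\le2\|e_k\|^2+C\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:actor}}

\begin{proof}
The shifted actor $\vartheta_k=\theta_k+\alpha\hat U_k$ satisfies $\vartheta_{k+1}=\vartheta_k+\alpha H_k$ and $\vartheta_k=\theta_k+\cO(K_0\beta)$. By Lemma~\ref{lem:shift} and Lemma~\ref{lem:reg}(b,c), its bias $\xi_k=\E_kH_k-\nabla J_\lambda(\vartheta_k)$ obeys
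\[
\|\xi_k\|^2\le C\big(\Delta+\gamma^2\|\omega_k-\omega_k^*\|^2+\eact^{\,2}\big).
\]
Since $\nabla J_\lambda$ is Lipschitz and $H_k=\cO(1)$,
\begin{align*}
\E_kJ_\lambda(\vartheta_{k+1})-J_\lambda(\vartheta_k)
&\ge\alpha\big\langle\nabla J_\lambda(\vartheta_k),\nabla J_\lambda(\vartheta_k)+\xi_k\big\rangle-C\alpha^2\\
&\ge\frac\alpha2\|\nabla J_\lambda(\vartheta_k)\|^2-\frac\alpha2\|\xi_k\|^2-C\alpha^2.
\end{align*}
Take expectations and sum over $k=0,\dots,K$. As $J_\lambda\le r_{\max}$ and $J_\lambda(\vartheta_0)\ge J_\lambda(\theta_0)-C\ge-C$,
\[
\frac1K\sum_{k=0}^K\E\|\nabla J_\lambda(\vartheta_k)\|^2
\le\frac C{\alpha K}+C\alpha+\frac1K\sum_{k=0}^K\E\|\xi_k\|^2\le C(\Delta+\eact^{\,2}).
\]
The last step uses $1/(\alpha K)=\beta$, the bound $\xi_0=\cO(1)$, Theorem~\ref{thm:critic}, and the fact that $\gamma^2\Gamma=0$ in every case. Finally, $\|\nabla J_\lambda(\theta_k)\|^2\le2\|\nabla J_\lambda(\vartheta_k)\|^2+C\Delta$.
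\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

As in \citep{Shen}, this reduces to Theorem~\ref{thm:actor} through the log-barrier argument of \citep{Agarwal}, which we reproduce.

\begin{proof}
The softmax policy satisfies Assumption~\ref{as:policy} with $C_\psi=\sqrt2$ and $L_\psi=1$. If $V_\theta=\phi^\top w$, the Bellman equation gives $A_\theta w+b_\theta=0$. Thus $w=\omega^*_\theta$ and $\eact=0$.

Let $\Adv_\theta(s,a)=\E[r(x)+\gamma V_\theta(s')\mid s,a]-V_\theta(s)$. By \eqref{eq:pg},
\[
\frac{\partial J_\lambda}{\partial\theta_{s,a}}
=\pi_\theta(a|s)\Big(d_\theta(s)\Adv_\theta(s,a)-\frac\lambda{|\cS|}\Big)+\frac\lambda{|\cS||\cA|}.
\]
Suppose $\|\nabla J_\lambda(\theta)\|\le\lambda/(|\cS||\cA|)$. Then $d_\theta(s)\Adv_\theta(s,a)\le\lambda/|\cS|$ for all $s,a$. The performance difference identity \citep{Kakade}, which is the equality below, and $d_\theta\ge(1-\gamma)\eta$ give
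\[
J^*-J(\theta)=\sum_{s,a}d_{\pi^*}(s)\pi^*(a|s)\Adv_\theta(s,a)
\le\frac\lambda{|\cS|}\sum_s\frac{d_{\pi^*}(s)}{d_\theta(s)}\le\epsilon_\lambda.
\]
For any other $\theta$, we still have $J^*-J(\theta)\le2r_{\max}$. So for every $\theta$,
\[
J^*-J(\theta)\le\epsilon_\lambda+2r_{\max}|\cS|^2|\cA|^2\lambda^{-2}\|\nabla J_\lambda(\theta)\|^2.
\]
Average over the iterates and apply Theorem~\ref{thm:actor}.
\end{proof}

\section{The Approximation Error}

This section is used only for the comparison in Section~\ref{sec:compare}.

\begin{proof}[Proof of Proposition~\ref{prop:app}]
(a) Both errors are finite and are determined by the MDP, the policy class and the features. If $\eapp=0$, absolute continuity gives $\eact=0$. Otherwise take $C'=\eact^{\,2}/\eapp$. The bound with $\chi$ is the Cauchy--Schwarz inequality in $L^2(\mu_\theta)$.

(b) Take states $o,+,-,c$, actions $\pm$, and a parameter $p\in(0,1/2]$. At $o$, action $\pm$ leads to state $\pm$, and $\pi_\theta(+|o)=1/(1+e^{-\theta})$. Elsewhere the policy is uniform and the action has no effect. State $\pm$ pays $\pm1$ and leads to $c$. State $c$ leads to $o$ with probability $p$ and otherwise to itself. All other rewards are zero. Let $\eta$ be the point mass at $o$, and let $\gamma=1/2$, $\lambda=0$, $\theta_0=0$ and $\phi=\mathbf 1_{\{c\}}$.

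Both chains are irreducible and aperiodic. From any state, $P_\theta$ is at $c$ after two steps with probability at least $1/4$, and $\hat P_\theta$ is at $o$ after one step with probability at least $1/2$. Moreover,
\[
\mu_\theta(c)=\frac1{1+2p},\qquad A_\theta=-\frac{1+p}{2(1+2p)}\le-\frac14,\qquad b_\theta=0.
\]
So the assumptions hold with constants independent of $p$, and $\omega_\theta^*=0$. Since $|V_\theta|\le2$ and $V_\theta(c)=pV_\theta(o)/(1+p)$, we get $\eapp^2\le8p+4p^2$.

The actor never moves: $\hat\delta=0$ on transitions from $o$, and $\psi_\theta=0$ at all other states. Yet $V_\theta(+)-V_\theta(-)=2$, so \eqref{eq:pg} gives $\nabla J(0)=d_0(o)/4\ge1/8$. The left side of Theorem~\ref{thm:actor} is therefore at least $1/64$ for every $K$. With $K_0$ fixed, $\Delta+\eapp\to0$ as $K\to\infty$ and $p\to0$. This proves the first claim. For the second, take $p=0$: the mixing bounds still hold and $\eapp=0$, while the squared gradient remains at least $1/64$.
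\end{proof}

\end{document}
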